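# Word learning under infinite uncertainty in persistent contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Blythe, Smith and Smith showed that a word can be learnt from independent exposures that each suggest infinitely many meanings, provided that the plausibility of the $m$th candidate decays as $m^{-\gamma}$ for some $\gamma>0$. They expected a finite correlation time between exposures only to slow learning down. We show that an arbitrarily short correlation time can make it impossible to identify the meaning from co-occurrence evidence. We then determine how far their result extends when the context is a stationary ergodic Markov chain. If learning is to be guaranteed for all heuristics with given plausibilities, the critical value of $\gamma$ is always either 0 or 1. One condition on pairs of exposures decides which, and a second decides whether such a guarantee is compatible with infinite uncertainty at all. A finite correlation time is neither necessary nor sufficient for either condition. Finally, in our basic counterexample, learning becomes possible again for every $\gamma>0$ if the true meaning, while remaining the most plausible, is sometimes *not* inferred.

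## 1. Word learning and the persistence of context

A child who hears an unfamiliar word may have unlimited ways to interpret it. Blythe, Smith and Smith (2016), henceforth BSS, showed that this need not prevent learning. Suppose that the true meaning is always inferred, and that the $m$th incidental meaning is inferred with probability $a_m<1$, independently across meanings and episodes. A learner who discards each meaning on its first absence then succeeds if and only if

$$\sum_{m\ge1}a_m^k<\infty\quad\text{for some integer }k\ge 1. \tag{1}$$

Every power law $a_m=cm^{-\gamma}$ with $0<c<1$ and $\gamma>0$ satisfies (1). This includes the range $\gamma\le1$, in which each episode offers infinitely many candidates.

Real episodes are not independent, since what comes to mind on hearing one utterance may still be in mind at the next. BSS (Section 5.4) suggest, without claiming a proof, that a correlation time $\tau$ should multiply learning times by a factor of order $\tau$ and leave them finite.

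We show that this can fail for every $\tau>0$, and we find the condition that should replace it. Stationary ergodic Markov contexts fall into three classes. In the first, (1) still guarantees learning. In the second, some rankings with infinite uncertainty guarantee learning, but no power law with $\gamma<1$ does. In the third, only finite uncertainty does. The classes differ in whether a very rare situation, once it has arisen, is unlikely to recur.

## 2. Earlier work on independent and correlated episodes

For independent meanings and episodes, Cohen and Kontorovich (2023) showed that (1) also characterises uniform convergence of the observed frequencies to the $a_m$. Blanchard and Voráček (2024) obtained tight rates, and Blanchard, Cohen and Kontorovich (2024) studied correlations within an episode. Holehouse and Blythe (2018) added forgetting to the word-learning model. All of these works take episodes to be independent.

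The closest results for dependent data are those of Nobel and Dembo (1993) and Adams and Nobel (2013). The former showed that uniform laws of large numbers pass from independent samples to absolutely regular processes, and the latter that they need not pass to all ergodic processes. Our conditions are necessary and sufficient, and they cover chains that are not absolutely regular. Our negative results also apply to every way of using the co-occurrence record, including those that do not count frequencies.

The two conditions are related to hyperboundedness and uniform integrability of a Markov operator (Wu, 2000). El Machkouri, Jakubowski and Volný (2018) use those properties to compare heavy-tailed Markov sums with independent ones. Here only some nonzero part of the transition law needs to be controlled.

## 3. Model of learning in a changing context

The *context* is a stationary ergodic Markov chain $X_0,X_1,\dots$ on a standard Borel space $\Omega$, with transition operator $P$ and stationary law $\pi$. We do not assume reversibility. All sets and functions are measurable.

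Meaning $0$ is the target and meanings $1,2,\dots$ are incidental. The learner's *heuristics* are functions $f_m:\Omega\to[0,1]$. Given the context, meaning $m$ is inferred in episode $t\ge1$ with probability $f_m(X_t)$, independently for all $m$ and $t$. We write $Z_m(t)=1$ if it is inferred and $Z_m(t)=0$ otherwise. Since the context is shared, arbitrary correlations within an episode are allowed.

The *plausibility* of meaning $m$ is $a_m=\int f_m\,d\pi$. We make two assumptions.

**Assumption A.** The incidental plausibilities form a *ranking*: $1>a_1\ge a_2\ge\dots>0$ and $a_m\to0$.

**Assumption B.** The target is the most plausible meaning: $a_0>a_1$.

Following BSS, we call uncertainty *infinite* when $\sum_m a_m=\infty$.

Let $\hat a_m(t)$ be the fraction of the first $t$ episodes in which $m$ is inferred. The *frequency learner* succeeds if, from some time onwards, $\hat a_0(t)>\hat a_m(t)$ for every $m\ge1$. When $a_0=1$ this is the eliminative learner of BSS. Almost sure success implies that the time $t^*(\epsilon)$ needed to learn with probability $1-\epsilon$ is finite for every $\epsilon>0$.

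For negative results we want an obstacle that does not depend on the learner. The *record* of $m$ at time $t$ is $(Z_m(1),\dots,Z_m(t))$. A *twin* is an incidental meaning whose record equals the target's. The word is *hidden* if, almost surely, there are infinitely many twins at every time.

To see why this defeats learning, let $N_M(t)$ count the twins among meanings $1,\dots,M$. Shuffle the labels $0,\dots,M$ uniformly, so that they do not give away the answer. Given both the original and the relabelled records, the target's new label is uniform among the $1+N_M(t)$ shuffled labels that carry its record. Every learner therefore satisfies

$$\Pr[\text{correct guess at time }t]\le \mathbb E\,\frac1{1+N_M(t)}. \tag{2}$$

For a hidden word this bound tends to zero as $M\to\infty$, for every $t$.

In a given context, we call a ranking *safe* if the frequency learner succeeds almost surely for all heuristics that have this ranking and satisfy Assumption B. We call it *fatal* if some $f_1,f_2,\dots$ with this ranking hide the word for every choice of $f_0$.

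## 4. Formal conditions for learning from correlated episodes

### 4.1. A simple case: meanings that linger

Give each meaning an independent number $x_m$, uniform on $[0,1]$, and let $m$ be inferred when $x_m\le a_m$. Between episodes, each number is independently kept with probability $\lambda=e^{-1/\tau}\in(0,1)$ and otherwise redrawn. We call this the *lingering model*.

When $a_0=1$, each single episode has exactly the distribution studied by BSS. The correlation time is $\tau$ in a strong sense. The space $L^2(\pi)$ is the orthogonal sum, over finite sets $I$ of coordinates, of the spaces of functions that depend only on those coordinates and have mean zero in each. On such a space $P$ is multiplication by $\lambda^{|I|}$. Hence the largest correlation between *any* functions of $X_0$ and $X_s$ is $e^{-s/\tau}$.

Nevertheless, the probability that $m$ is inferred in all of the first $t$ episodes is

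$$p_m(t)=a_m[\lambda+(1-\lambda)a_m]^{t-1}\ge\lambda^{t-1}a_m. \tag{3}$$

In words, a meaning pays for its implausibility only once. If $\sum a_m=\infty$, independence across meanings and the Borel–Cantelli lemma show that infinitely many meanings survive at every time. This proves the first part of the following result. The second is derived in Appendix B.

**Result 1.** *Consider the lingering model with $a_0=1$ and any $0<\tau<\infty$.*

*(a) If uncertainty is infinite, the word is hidden.*

*(b) Let $a_m=cm^{-\gamma}$ with $0<\gamma<1$, and keep only the first $M$ incidental meanings. For fixed $\epsilon\in(0,1)$, the eliminative learner has*

$$t^*(\epsilon)\sim(1-\gamma)\,\tau\ln M\qquad(M\to\infty). \tag{4}$$

*With shuffled labels, no learner is faster to leading order.*

For independent episodes, by contrast, the learning time stays bounded as $M$ grows.

### 4.2. Three classes of context

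Let $Q_n$ be the joint law of $(X_0,X_n)$. By a *rate* we mean a nondecreasing function $\phi:(0,1]\to(0,1]$ with $\phi(x)\to0$ as $x\to0$.

We say that the context *refreshes at rate $\phi$* if there are a lag $n\ge1$, a constant $C$ and a set $E\subseteq\Omega^2$ with $Q_n(E)>0$ such that

$$Q_n\big(E\cap(A\times A)\big)\le C\,\pi(A)\,\phi(\pi(A))\quad\text{whenever }\pi(A)>0. \tag{5}$$

Informally, $E$ is a change of scene that rare features are unlikely to survive. Such changes may be infrequent, but the same $E$ must work for every feature $A$.

A context is in **class I** if it refreshes at rate $x^\delta$ for some $\delta>0$. It is in **class II** if it refreshes at some rate but is not in class I. Otherwise it is in **class III**. Our main result, derived in Appendix A, is the following.

**Result 2.** *In every stationary ergodic Markov context, rankings with finite uncertainty are safe and rankings that violate (1) are fatal. In addition:*

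*(I) In class I, every ranking that satisfies (1) is safe.*

*(II) In class II, some ranking with infinite uncertainty is safe. However, a ranking is fatal if $a_m\ge cm^{-\gamma}$ for all $m$, for some $c>0$ and $0<\gamma<1$.*

*(III) In class III, every ranking with infinite uncertainty is fatal.*

The critical exponent for power laws is therefore 0 in class I and 1 otherwise. If the ranking $\frac12m^{-0.99}$ is safe in some Markov context, then so is $\frac12m^{-0.01}$.

The Markov property is essential to this conclusion. Appendix C gives stationary ergodic processes with critical exponent $1/d$ for every integer $d\ge2$.

### 4.3. Examples of the three classes

*Countably many situations.* Suppose that some $Q_n$ is not singular with respect to $\pi\otimes\pi$. Take $E$ to be the set where the density of its absolutely continuous part is at most a large constant, less a null set carrying the singular part. Then (5) holds with $\phi(x)=x$. Every countable-state context is thus in class I, however slowly its correlations decay.

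*Gradual drift.* Let $X_t$ have infinitely many independent standard Gaussian coordinates, with $X_{t+1}=\lambda X_t+\sqrt{1-\lambda^2}\,\xi_t$ and independent standard Gaussian noise $\xi_t$. The inequality of Nelson (1973) states that

$$\mathbb E[g(X_0)h(X_1)]\le\|g\|_{1+\lambda}\|h\|_{1+\lambda}.$$

So this context is in class I, with $E=\Omega^2$ and $\delta=(1-\lambda)/(1+\lambda)$. When $a_0=1$, Eq. (10) below bounds the probability of not having learnt by time $t$ by $\sum_{m\ge1}a_m^{1+\delta(t-1)}$. Since $1/\delta\approx2\tau$ for large $\tau$, this is the behaviour BSS anticipated.

*Lingering.* The context of Section 4.1 has the same correlation time as gradual drift. By Results 1(a) and 2, it is in class III.

*Lingering that fades with rank.* Take $\Omega=\{0,1\}^{\mathbb N}$, with independent coordinates equal to 1 with probabilities $a_m=\frac12m^{-1/2}$. Keep coordinate $m$ with probability $\lambda_m=1/\ln(m+2)$, and otherwise redraw it. The decomposition of Section 4.1 now has eigenvalues $\prod_{m\in I}\lambda_m$, so for every $M$,

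$$Q_1(A\times A)\le\big\|\mathbb E[1_A\mid x_1,\dots,x_M]\big\|_2^2+\lambda_{M+1}\pi(A)\le C_M\pi(A)^2+\lambda_{M+1}\pi(A).$$

Here $1/C_M$ is the smallest probability of a value of $(x_1,\dots,x_M)$. Since $\lambda_M\to0$, the context refreshes. But $\sum a_m\lambda_m^{t-1}=\infty$ for every $t$, so the heuristics $f_0=1$ and $f_m(x)=x_m$ hide the word. By Result 2 the context is in class II.

## 5. Unreliable inference of the target: an aid to learning

BSS found that learning slows down when the target is sometimes missed. In the lingering model, missing the target can be what makes learning possible. A rare meaning imitates an ever-present target simply by staying. To imitate a target that comes and goes, it must come back repeatedly, and each return costs a further factor of $a_m$.

Let $D_m(t)$ count the episodes before $t$ in which $m$ was absent. Let $R_m(t)$ count those absences that were immediately followed by a presence. The *return learner* scores meanings by

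$$\sigma_m(t)=\frac{R_m(t)}{D_m(t)+\sqrt t}. \tag{6}$$

This requires no knowledge of $\tau$ or of the ranking. Appendix B establishes the following.

**Result 3.** *Consider the lingering model with infinite uncertainty and $a_1<a_0<1$. The frequency learner fails almost surely. If (1) holds, then almost surely the target has the strictly highest score (6) from some time onwards. If (1) does not hold, the word is hidden.*

In this model, then, a target that is always inferred can be learnt only under finite uncertainty. One that is inferred 99% of the time, and is still the most plausible meaning, can be learnt under every power law.

## 6. Discussion

Our results show that correlation time is the wrong measurement for deciding whether weak heuristics suffice. What matters is how the chance of recurrence depends on rarity. There is a suggestive analogue in text: Church (2000) found that the chance of a word recurring in a document depends surprisingly little on its overall frequency. We do not know whether inferred meanings behave in this way. If they do, the logarithm in (4) shows that the cost may still be modest for large finite meaning spaces.

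Three limitations should be noted. First, safety is a guarantee over all heuristics with a given ranking. A fatal ranking may be learnable with particular heuristics, as Result 3 illustrates.

Second, Result 2 decides every ranking in classes I and III, but not in class II. In particular it leaves the case $\gamma=1$ open there.

Third, our lower bounds concern what the evidence can single out. When $a_0=1$, a learner who guesses the first surviving meaning on a fixed list eventually settles on the target, as in Gold (1967). For a hidden word, that choice is made by the list from among infinitely many twins. By (2), no number of exposures suffices for all orderings of the list.

## 7. Conclusions

We have identified exactly the stationary ergodic Markov contexts in which the guarantee of BSS survives in full: those that refresh at a power rate. In every other such context, each power law with $\gamma<1$ is compatible with a word that no finite record identifies. This can happen with an arbitrarily short correlation time and with no change to the statistics of a single episode. Weak heuristics are therefore guaranteed to suffice only when the context also removes rare interpretations effectively.

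## References

Adams, T. M., Nobel, A. B. (2013). A counterexample concerning the extension of uniform strong laws to ergodic processes. *IMS Collections* 9, 1–4.

Ahlswede, R., Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability* 4, 925–939.

Ajtai, M., Komlós, J., Szemerédi, E. (1987). Deterministic simulation in LOGSPACE. *Proc. STOC*.

Barak, B., Brandão, F., Harrow, A., Kelner, J., Steurer, D., Zhou, Y. (2012). Hypercontractivity, sum-of-squares proofs, and their applications. *Proc. STOC*.

Blanchard, M., Cohen, D., Kontorovich, A. (2024). Correlated binomial process. arXiv:2402.07058.

Blanchard, M., Voráček, V. (2024). Tight bounds for local Glivenko–Cantelli. *Proc. ALT*.

Blythe, R. A., Smith, A. D. M., Smith, K. (2016). Word learning under infinite uncertainty. *Cognition* 151, 18–27. arXiv:1412.2487.

Church, K. W. (2000). Empirical estimates of adaptation: the chance of two Noriegas is closer to $p/2$ than $p^2$. *Proc. COLING*.

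Cohen, D., Kontorovich, A. (2023). Local Glivenko–Cantelli. *Proc. COLT*. arXiv:2209.04054.

El Machkouri, M., Jakubowski, A., Volný, D. (2018). Stable limits for Markov chains via the Principle of Conditioning. arXiv:1808.04329.

Furstenberg, H. (1961). Strict ergodicity and transformation of the torus. *American Journal of Mathematics* 83, 573–601.

Gold, E. M. (1967). Language identification in the limit. *Information and Control* 10, 447–474.

Holehouse, J., Blythe, R. A. (2018). Cross-situational learning of large lexicons with finite memory. arXiv:1809.11047.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis* 12, 211–227.

Nobel, A., Dembo, A. (1993). A note on uniform laws of averages for dependent processes. *Statistics & Probability Letters* 17, 169–172.

Rogers, C. A., Taylor, S. J. (1959). The analysis of additive set functions in Euclidean space. *Acta Mathematica* 101, 273–302.

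Wu, L. (2000). Uniformly integrable operators and large deviations for Markov processes. *Journal of Functional Analysis* 172, 301–376.

## Appendix A. Derivation of the classification

We first give a criterion for successful learning and verify it in the safe cases. We then construct heuristics that hide the word in the fatal cases.

### A.1. A criterion for success

Fix $n\ge1$ and $E$ with $Q_n(E)>0$, and let $F_j$ be the event $(X_j,X_{j+n})\in E$.

**Lemma.** *Suppose there is an integer $r\ge0$ such that*

$$\sum_{m\ge1}\Pr\big[Z_m(s_0)=\dots=Z_m(s_r)=1,\ F_{j_1},\dots,F_{j_r}\big]<\infty \tag{7}$$

*whenever $1\le s_0<\dots<s_r$ and $s_{i-1}\le j_i\le s_i-n$. Then $\sup_{m\ge0}|\hat a_m(t)-a_m|\to0$ almost surely, and hence the frequency learner succeeds almost surely.*

*Proof.* The joint process of contexts and inferences is stationary and ergodic, being a function of an ergodic process and an independent i.i.d. sequence.

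Let $G_\ell\ge1$ be the largest size of an integer interval in $[1,\ell]$ that contains no interval $[j,j+n]$ for which $F_j$ occurs. By the ergodic theorem, the number of $j\le u$ for which $F_j$ occurs is $uQ_n(E)+o(\ell)$, uniformly in $u\le\ell$. Hence $G_\ell/\ell\to0$ almost surely and in mean.

Suppose a meaning is inferred more than $rG_\ell$ times in $[1,\ell]$. Take its occurrences numbered $1,G_\ell+1,\dots,rG_\ell+1$. Each consecutive pair spans more than $G_\ell$ episodes, so the meaning realises one of the events in (7). There are finitely many choices of times, so by Borel–Cantelli only finitely many meanings do this. Therefore

$$Y_{M,\ell}=\max_{m>M}\sum_{u=1}^{\ell}Z_m(u)\quad\text{satisfies}\quad\lim_{M\to\infty}\mathbb E\,Y_{M,\ell}\le r\,\mathbb E\,G_\ell.$$

Each episode from $\ell$ to $t$ lies in $\ell$ of the windows $[s+1,s+\ell]$ with $0\le s<t$. Applying the ergodic theorem to the time shifts of $Y_{M,\ell}$ gives

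$$\limsup_{t\to\infty}\ \sup_{m>M}\hat a_m(t)\le\mathbb E\,Y_{M,\ell}/\ell.$$

Taking first $\ell$ and then $M$ large makes both this bound and $\sup_{m>M}a_m$ arbitrarily small. The finitely many remaining frequencies converge by the ergodic theorem. ∎

With $r=0$ and $E=\Omega^2$, the lemma shows that finite uncertainty is always safe.

### A.2. Safe rankings in class I

We pass from a bound on small sets to a norm inequality, a connection familiar from Ahlswede and Gács (1976) and Barak et al. (2012). We then multiply restricted operators, as in the analysis of expander walks (Ajtai et al., 1987).

Suppose (5) holds with $\phi(x)=x^\delta$, and let $\nu$ be $Q_n$ restricted to $E$. Let $x\le y$ be the two numbers $\pi(A),\pi(B)$. Both marginals of $\nu$ are at most $\pi$, and (5) applies to $A\cup B$, so

$$\nu(A\times B)\le\min\{x,\ C(2y)^{1+\delta}\}\le C'(xy)^\theta,\qquad\theta=\frac{1+\delta}{2+\delta}>\frac12.$$

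The second inequality takes a geometric mean with weights $\theta$ and $1-\theta$.

Fix $p$ with $1/\theta<p<2$. If $g\ge0$ and $\|g\|_p=1$, then $\pi(g>u)\le\min(1,u^{-p})$. Hence $\int_0^\infty\pi(g>u)^\theta du\le p\theta/(p\theta-1)$. Integrating the bound on $\nu$ over the level sets of $g,h\ge0$ yields

$$\int g(x)h(y)\,d\nu\le C_1\|g\|_p\|h\|_p. \tag{8}$$

Now let $s\le j\le s'-n$. By the Markov property,

$$\mathbb E[g(X_s)1_{F_j}h(X_{s'})]=\int\tilde g(x)\tilde h(y)\,d\nu, \tag{9}$$

where $\tilde g(X_j)=\mathbb E[g(X_s)\mid X_j]$ and $\tilde h(X_{j+n})=\mathbb E[h(X_{s'})\mid X_{j+n}]$. Conditional expectation does not increase $L^p$ norms. So the operator $Th(x)=\mathbb E[1_{F_j}h(X_{s'})\mid X_s=x]$ satisfies $|\langle g,Th\rangle|\le C_1\|g\|_p\|h\|_p$.

Put $\beta=2/p-1\in(0,1)$. Since $0\le f_m\le1$, Hölder's inequality gives

$$\|\sqrt{f_m}\,g\|_p\le\|\sqrt{f_m}\|_{2/\beta}\,\|g\|_2\le a_m^{\beta/2}\|g\|_2.$$

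The operator $K=\sqrt{f_m}\,T\sqrt{f_m}$ therefore has norm at most $C_1a_m^\beta$ on $L^2(\pi)$. Let $K_i$ be this operator for the times $(s_{i-1},j_i,s_i)$. By the Markov property, the $m$th term of (7) equals

$$\big\langle\sqrt{f_m},\,K_1\cdots K_r\sqrt{f_m}\big\rangle\le C_1^r\,a_m^{1+\beta r}. \tag{10}$$

If (1) holds, this is summable once $1+\beta r\ge k$. The lemma then proves part (I).

### A.3. Safe rankings in class II

Suppose (5) holds for some rate $\phi$, and define $\nu$ as above. Let $g,h$ take values in $[0,1]$ and have mean $a$. For $0<u<1$, the set $A=\{g>u\}\cup\{h>u\}$ has measure at most $2a/u$. Outside $A\times A$ we have $g(x)h(y)\le u[g(x)+h(y)]$. Thus

$$\int g(x)h(y)\,d\nu\le a\psi(a),\qquad\psi(a)=\inf_{0<u<1}\Big[2u+\frac{2C}{u}\,\phi\big(\min(1,2a/u)\big)\Big].$$

Note that $\psi(a)\to0$ as $a\to0$. By (9), the $m$th term of (7) with $r=1$ is at most $a_m\psi(a_m)$.

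Choose $1>b_1>b_2>\dots\to0$ with $\psi(b_i)\le2^{-i}$. Form a ranking by repeating each $b_i$ exactly $\lceil1/b_i\rceil$ times. Then $\sum a_m=\infty$ while $\sum a_m\psi(a_m)\le2$, so this ranking is safe.

### A.4. Fatal rankings

If (1) fails, take the constant heuristics $f_m=a_m$. The records are then independent, and each record of length $t$ has probability at least $a_m^t(1-a_1)^t$ for meaning $m$. By Borel–Cantelli every record occurs infinitely often, so the ranking is fatal.

Now take any ranking with infinite uncertainty, and define

$$S(x)=1+\sum_{m\ge1:\ a_m\ge x}a_m,\qquad\phi(x)=\max\big\{x^{1/4},\ S(\sqrt x)^{-1/2}\big\}. \tag{11}$$

The function $S$ is finite and nonincreasing, and tends to infinity as $x\to0$. So $\phi$ is a rate. We shall prove that *the ranking is fatal unless the context refreshes at this rate*.

This gives part (III) at once. It also completes part (II). Indeed, if $a_m\ge cm^{-\gamma}$ with $0<\gamma<1$, then for $x\le1$,

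$$S(x)\ge1+x\lfloor(c/x)^{1/\gamma}\rfloor\ge c^{1/\gamma}x^{1-1/\gamma}.$$

Hence $\phi(x)=O(x^\delta)$ for some $\delta>0$, and only a class I context can refresh at rate $\phi$.

Suppose, then, that the context does not refresh at rate $\phi$. Fix $n\ge1$ and $\eta>0$.

**Step 1: covering pairs of episodes.** We use an exhaustion argument of the kind used to compare a measure with Hausdorff measures (Rogers and Taylor, 1959). Call a set $A$ of positive measure *admissible* for $E$ if its *gain* $Q_n(E\cap(A\times A))$ exceeds $\pi(A)\phi(\pi(A))/\eta$.

Start with $E_0=\Omega^2$. While $E_{j-1}$ has an admissible set, choose one, $A_j$, whose gain is at least half the supremum over admissible sets. Put $E_j=E_{j-1}\setminus(A_j\times A_j)$. The chosen gains sum to at most 1.

The intersection $E_\infty$ of the $E_j$ has no admissible set. This is clear if the procedure stops. If it does not stop, such a set would be admissible at every stage with gain bounded below, whereas the chosen gains tend to zero. So $E_\infty$ satisfies (5) with $C=1/\eta$, which forces $Q_n(E_\infty)=0$.

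Keeping finitely many of the sets, and writing $\alpha_j=\pi(A_j)$, we obtain

$$\sum_j\alpha_j\phi(\alpha_j)\le\eta,\qquad\Pr[X_0,X_n\in A_j\text{ for some }j]\ge1-\eta. \tag{12}$$

**Step 2: covering the intervening episodes.** Enlarge each $A_j$ to

$$B_j=\bigcup_{i=0}^n\{x:\ P^i1_{A_j}(x)\ge\phi(\alpha_j)\}.$$

By Markov's inequality, $\pi(B_j)\le w_j$, where $w_j=(n+1)\alpha_j/\phi(\alpha_j)$. For $0\le s\le n$, the Markov property gives

$$\Pr[X_0\in A_j,\ X_s\notin B_j,\ X_n\in A_j]=\mathbb E\big[1_{A_j}(X_0)\,1_{B_j^c}(X_s)\,P^{n-s}1_{A_j}(X_s)\big]\le\alpha_j\phi(\alpha_j).$$

Summing over $s$ and $j$ and using (12), we find

$$\Pr[X_0,\dots,X_n\in B_j\text{ for some }j]\ge1-(n+2)\eta. \tag{13}$$

**Step 3: assigning the sets to meanings.** Given $M$, we distribute the sets $B_j$ among the meanings $m>M$, so that meaning $m$ receives total weight $\sum w_j$ at most $a_m$.

By (11) and (12), $\alpha_j\le\eta^{4/5}$ and $w_j\le(n+1)\alpha_j^{3/4}$. We may therefore choose $\eta$, depending only on $n$, $M$ and the ranking, so small that for every $j$,

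$$(n+2)\eta\le2^{-n-2},\qquad w_j\le\tfrac12\sqrt{\alpha_j},\qquad S(\sqrt{\alpha_j})\ge2(M+1).$$

Order the sets so that $\alpha_1\ge\alpha_2\ge\dots$. Give each $B_j$ in turn to a meaning $m>M$ that has $a_m\ge\sqrt{\alpha_j}$ and current load at most $a_m/2$. The new load is then at most $a_m$.

Such a meaning always exists. Otherwise the weight already assigned would be at least

$$\tfrac12\big[S(\sqrt{\alpha_j})-1-M\big]\ge\tfrac14S(\sqrt{\alpha_j}).$$

But that weight is

$$\sum_{i<j}w_i=(n+1)\sum_{i<j}\frac{\alpha_i\phi(\alpha_i)}{\phi(\alpha_i)^2}\le\frac{(n+1)\eta}{\phi(\alpha_j)^2}\le(n+1)\eta\,S(\sqrt{\alpha_j})<\tfrac14S(\sqrt{\alpha_j}).$$

Let $H_m$ be the union of the sets given to $m$. Then $\pi(H_m)\le a_m$. By (13), with probability at least $1-2^{-n}$, one of these finitely many sets $H_m$ contains all of $X_0,\dots,X_n$.

**Step 4: defining the heuristics.** Carry out Steps 1–3 for $n=1,2,\dots$. Each time, take $M$ beyond all meanings already used and large enough that $a_M\le\frac12$. Put $H_m=\emptyset$ for unused meanings, and set

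$$f_m=\tfrac12\ \text{ on }H_m,\qquad f_m=\frac{a_m-\pi(H_m)/2}{1-\pi(H_m)}\ \text{ elsewhere.}$$

These functions take values in $[0,1]$ and have means exactly $a_m$.

By Borel–Cantelli, almost surely for every $t$ there are infinitely many $m$ with $X_1,\dots,X_t\in H_m$. Given the context, their records are independent and uniform on $\{0,1\}^t$. Every record therefore occurs infinitely often, and the word is hidden whatever the target does. This completes the proof of Result 2. ∎

## Appendix B. The case of lingering meanings

**Result 1(b).** Put $t=\lceil\kappa\tau\ln M\rceil$ with $\kappa>0$. The number $N_M(t)$ is a sum of independent indicators with means given by (3).

If $\kappa<1-\gamma$, then $\mathbb E\,N_M(t)\ge cM^{1-\gamma-\kappa}\to\infty$. Hence $N_M(t)\to\infty$ in probability, and the bound (2) tends to zero. The same holds at earlier times, since $N_M$ is nonincreasing in $t$.

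If $\kappa>1-\gamma$, choose $\lambda'\in(\lambda,1)$ with $\kappa\tau\ln(1/\lambda')>1-\gamma$. The meanings with $\lambda+(1-\lambda)a_m\le\lambda'$ contribute $O(M^{1-\gamma}(\lambda')^t)\to0$ to $\mathbb E\,N_M(t)$. Each of the finitely many others also contributes a vanishing amount. So elimination is complete with probability tending to 1. ∎

**Result 3.** By (3), infinitely many incidental meanings have $\hat a_m(t)=1$ at every time, so the frequency learner fails. Each record of length $t$ has probability at least $[(1-\lambda)(1-a_1)a_m]^t$ for meaning $m$. If (1) fails, Borel–Cantelli shows that the word is hidden.

Assume now that (1) holds. Each $Z_m$ is a two-state Markov chain. The outcomes $\xi_1,\xi_2,\dots$ that follow its successive absences are therefore independent Bernoulli variables with mean $q_m=(1-\lambda)a_m$. Since $D_m(t)/t\to1-a_m>0$, we have $\sigma_m(t)\to q_m$ almost surely for each $m\ge0$.

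Put $\eta=q_0/2$, and choose $M$ so that $q_m^{\eta/2}\le\frac12$ for all $m>M$. For such $m$, the process

$$W_i=q_m^{-(\xi_1+\dots+\xi_i-\eta i)/2}$$

is a nonnegative supermartingale with $W_0=1$, because $(1-q_m+\sqrt{q_m})\,q_m^{\eta/2}\le1$.

If $\sigma_m(t')\ge\eta$ for some $t'\ge t$, then $W_i\ge q_m^{-\eta\sqrt t/2}$ for $i=D_m(t')$. The maximal inequality gives

$$\Pr[\sigma_m(t')\ge\eta\text{ for some }m>M,\ t'\ge t]\le\sum_{m>M}q_m^{\eta\sqrt t/2}.$$

By (1) and dominated convergence, this tends to zero as $t\to\infty$. So almost surely all meanings beyond $M$ eventually score below $q_0/2$. The remaining incidental scores converge to limits below $q_0$, while the target's score converges to $q_0$. ∎

## Appendix C. The case of non-Markov contexts

Fix $d\ge2$ and an irrational number $\omega$. Let $V_0,\dots,V_{d-1}$ be independent and uniform on the circle $\mathbb R/\mathbb Z$, and put

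$$X_t=\sum_{i=0}^{d-1}\binom ti V_i+\binom td\omega\pmod 1.$$

This is the last coordinate of an orbit of the skew shift $(y_1,\dots,y_d)\mapsto(y_1+\omega,\,y_2+y_1,\dots,\,y_d+y_{d-1})$. That map preserves Lebesgue measure and is ergodic (Furstenberg, 1961). Any $d$ of the $X_t$ are independent, because a nonsingular integer matrix preserves the uniform law on the torus. In particular, functions of two distinct episodes are always uncorrelated.

Let $a_m=cm^{-\gamma}$. If $\gamma>1/d$, then (7) holds with $n=1$, $E=\Omega^2$ and $r=d-1$. The lemma does not use the Markov property, so the ranking is safe.

If $\gamma<1/d$, divide the range of $(V_0,\dots,V_{d-1})$ into $N^d$ equal cubes. On each cube, $X_0,\dots,X_n$ stay in a fixed set of measure at most $C_n/N$. For large $N$ this is below $a_m$ for all $N^d<m\le2N^d$, so these sets can serve as the $H_m$ for that block of meanings. Use a separate block for each $n$ and apply Step 4 of Appendix A.4. The ranking is fatal, and the critical exponent is therefore $1/d$. ∎
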